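# Tails Decide Isoperimetry for Neural Posteriors: Poincaré and Log-Sobolev Inequalities at Every Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sampling Bayesian neural networks usually assume a Poincaré or log-Sobolev inequality. The standard criteria for these inequalities fail already for a three-layer linear network. We characterize when the inequalities hold for *tame* potentials, a class that contains the losses of finite networks built from ReLU, GELU, softmax, normalization and the other usual nonperiodic operations. If $V$ is tame, locally bounded and bounded below, then $\mu\propto e^{-V}$ satisfies a Poincaré inequality exactly when it has exponential tails, and a log-Sobolev inequality exactly when it has sub-Gaussian tails. A neural posterior therefore inherits either inequality from a tame prior, for every depth, width, dataset and temperature. No convexity, smoothness or dissipativity is required. For weight decay $\lambda$ and losses with polynomially growing gradients, Langevin dynamics removes all but a bounded amount of relative entropy at any rate below $2\lambda$, which is optimal. We also determine the exponential order of both constants at low temperature and bound the number of slow modes uniformly in the temperature.

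**Index Terms:** Bayesian neural networks, log-Sobolev inequality, Poincaré inequality, Langevin dynamics, o-minimal geometry.

## I. Introduction

Bayesian deep learning, Gibbs posteriors and energy-based models all lead to densities whose logarithms are computed by neural networks. Much of the theory of sampling from such densities assumes a Poincaré inequality (PI) or a log-Sobolev inequality (LSI) [1], [2]. The prior normally satisfies one of them: a Gaussian satisfies an LSI, and a Laplace distribution satisfies a PI. Whether this property survives conditioning on data has been established only for restricted models.

*Problem Statement:* Given a prior $\pi$ on $\mathbb R^d$ and a network loss $\mathcal L$, the posterior is
$$\mu(d\theta)\propto e^{-\mathcal L(\theta)}\,\pi(d\theta).$$
If $\mathcal L$ is bounded on both sides, the Holley–Stroock principle transfers either inequality from $\pi$ to $\mu$. A network loss is typically bounded only from below, and its derivatives can grow much faster than the restoring force of the prior. We ask:

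> *Does a neural posterior always inherit the PI or LSI of its prior? More generally, which densities specified by a network satisfy these inequalities?*

*Prior Work and Challenges:* Two pointwise criteria are in common use for a potential $\mathcal F$. The first is dissipativity, $\theta\cdot\nabla\mathcal F\ge c|\theta|^2-C$, together with a Lipschitz gradient [1]. The second is Villani's condition $s^{-1}|\nabla\mathcal F|^2-\Delta\mathcal F\to\infty$ [4]. It gives a PI for two-layer networks with a frozen output layer and enough regularization [5], [6], and has been applied to regularized attention and low-rank adaptation models [7].

Both criteria fail for
$$\mathcal F(\theta)=\theta_1^2(\theta_2\theta_3+\theta_4)^2+\tfrac\lambda2|\theta|^2,\tag{1}$$
the squared loss of a scalar three-layer linear network with one bias. At $(r,r,-5/6,r)$ we have $\theta\cdot\nabla\mathcal F=-r^4/6+O(r^2)$. At $(r,r,0,0)$ we have $|\nabla\mathcal F|^2=2\lambda^2r^2$ and $\Delta\mathcal F\ge2r^4$.

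The closest result for deep posteriors is due to Tiwary, Jhajharia and Banerjee [8]. For sufficiently wide classifiers with bounded smooth activations and Gaussian priors, they prove a global PI, and a global LSI when there are two layers. Their constants approach the prior variance as the width grows. At greater depth their LSI concerns a conditioned posterior, and they leave open the entropy control needed for the full posterior.

Tails are known to determine isoperimetry for log-concave measures [9] and, when they are light enough, under a lower curvature bound [10], [11]. Network losses generally have no such bound. Spectral criteria for polynomial potentials appear in [12], and unweighted Dirichlet Poincaré inequalities on definable domains in [13].

We replace curvature assumptions by o-minimality, which entered neural network theory through finiteness results for the VC dimension [14]. Our results are the following.

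1. For tame potentials, the PI is equivalent to exponential tails and the LSI to sub-Gaussian tails (Theorem 1).
2. Posteriors inherit both inequalities from tame priors under a one-sided bound on the loss (Corollary 1). This gives a global LSI at every depth and width.
3. Under weight decay, entropy is controlled with the constant of the Gaussian prior, up to an arbitrarily small loss and an additive term (Theorem 2).
4. At low temperature, the optimal constants obey an exact Arrhenius law, and only boundedly many modes are slow (Theorems 3 and 4).

Sec. II collects the tools, and Sec. III proves the characterization. Sec. IV interprets the proof, and Sec. V derives its consequences. Secs. VI and VII discuss its scope and conclude.

## II. Theoretical Preliminaries

### A. Notation and Functional Inequalities

A *test function* is a bounded $C^1$ function on $\mathbb R^d$ with bounded gradient. Positive constants $c,C$ may change between occurrences and never depend on the test function. We write $I=(0,1)$, and $T_\#$ denotes pushforward.

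For a probability measure $\mu$, let $\mathcal E(f)=\int|\nabla f|^2d\mu$ and $\operatorname{Ent}(f^2)=\int f^2\log(f^2/\int f^2d\mu)\,d\mu$. The PI and the LSI state that, for all test functions,
$$\operatorname{Var}(f)\le C_{\rm P}\,\mathcal E(f),\qquad \operatorname{Ent}(f^2)\le2C_{\rm LS}\,\mathcal E(f).$$
We take $C_{\rm P}$ and $C_{\rm LS}$ to be the optimal constants. The following facts are standard [3, Chs. 4–5].

- $C_{\rm P}\le C_{\rm LS}$.
- A PI implies $\int e^{c|x|}d\mu<\infty$, and an LSI implies $\int e^{c|x|^2}d\mu<\infty$, for some $c>0$.
- On a cube of side $\ell$, a density whose logarithm oscillates by at most $2$ has $C_{\rm LS}\le C\ell^2$.
- (Rothaus.) If $\operatorname{Ent}(f^2)\le A\mathcal E(f)+b\int f^2d\mu$ for all $f$, then $2C_{\rm LS}\le A+(b+2)C_{\rm P}$.

### B. Networks as Tame Functions

Let $\mathbb R_{\mathcal G}$ be the real field with multisummable series [15]. It defines all semialgebraic and restricted analytic functions. A set or map is *tame* if it is definable, with real parameters, in $(\mathbb R_{\mathcal G},\exp)$. This structure is o-minimal [15].

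Every finite formula built from arithmetic, roots, comparisons, $\exp$ and $\log$ is tame. So is the error function: for $x>0$,
$$\operatorname{erfc}(x)=\frac{e^{-x^2}g(x^{-2})}{x\sqrt\pi},\qquad g(z)=\int_0^\infty e^{-s}(1+sz)^{-1/2}ds,$$
and $g$ is the Borel sum of its Taylor series.

The class therefore contains the empirical losses of feedforward, convolutional, residual, recurrent and attention networks with ReLU, sigmoid, tanh, SiLU or GELU activations. Normalization layers, hard routing and the 0–1 loss are allowed. We call a function on $\mathbb R^d$ *admissible* if it is tame, locally bounded and bounded below.

### C. Tools from Tame Geometry

We use the following consequences of o-minimality [16].

**(T1) Closure.** Anything defined from tame objects by a first-order formula is tame. This includes derivatives, limits, suprema and inverses.

**(T2) Cell decomposition.** Given finitely many tame sets and maps on $\mathbb R^k$ and $p<\infty$, there is a finite partition into $C^p$ cells such that each set is a union of cells and each map is $C^p$ on each cell. A cell is either a graph over a cell $D\subset\mathbb R^{k-1}$ or a *band* $\{(\xi,y):\xi\in D,\ y_-(\xi)<y<y_+(\xi)\}$, possibly with infinite ends. Each cell is a submanifold tamely diffeomorphic to an open cube. Cells that are not open are Lebesgue null. All our cells are at least $C^1$.

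**(T3) Choice.** A tame family of nonempty sets has a tame selection.

**(T4) Uniform finiteness.** The members of a tame family of subsets of $\mathbb R$ consist of a bounded number of points and intervals.

**(T5) Monotonicity.** A tame function $\varphi(t)$ is $C^1$ for large $t$, and both $\varphi'$ and $t\varphi'$ have limits in $[-\infty,\infty]$. Hence $t\varphi'\to0$ if $\varphi$ is bounded, and $\lim\varphi'\le0$ if $\varphi\le C\log t$ for large $t$.

## III. Methodology

We first split tame measures into pieces with uniform Poincaré inequalities (Lemmas 1 and 2). We then move these pieces toward lower energy to obtain a weighted inequality at infinity (Lemmas 3 and 4). Finally, we bound entropy by a tame weight (Lemma 5). Combining a weighted inequality with local ones follows the pattern of Lyapunov arguments [17]. The work here lies in obtaining the weighted inequality without a drift assumption.

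The first lemma is a version with parameters of Rosenlicht's asymptotic integration [18]. Its proof uses some model theory and is given in Appendix A.

**Lemma 1 (Approximate Primitives).** *Let $w:\mathbb R^k\times\mathbb R\to[0,\infty)$ be tame, with last variable $y$, and let $\eta>0$. Then $\{w>0\}$ is a finite union of tame sets, on each of which $e^{-\eta}w\le\partial_yG\le e^\eta w$ for some tame $G:\mathbb R^{k+1}\to\mathbb R$.*

The next construction is a tame substitute for the Knothe–Rosenblatt map. Its second step adapts a device from Yomdin–Gromov parametrization [19], which controls a fiber through the points where its derivative is largest.

**Lemma 2 (Poincaré Charts).** *Let $w:\mathbb R^m\times\mathbb R^d\to[0,\infty)$ and $\Phi:\mathbb R^m\times\mathbb R^d\to\mathbb R^n$ be tame. Suppose that $\Phi$ is bounded and each $w_a=w(a,\cdot)$ is integrable. Let $0<\eta\le1/4$ and $J=[\eta,1-\eta]$.*

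*There are a constant $K$ and a finite partition of $\mathbb R^m$ into cells $B$ as follows. Each $B$ carries a bounded tame $C^1$ map $\Psi$ and finitely many, possibly zero, pairs of tame $C^1$ maps*
$$T_j:B\times I^d\to\mathbb R^d,\qquad m_j:B\to(0,\infty).$$
*The maps $\Phi_j(a,s)=\Phi(a,T_j(a,s))$ are $C^1$, and for every $a\in B$:*

*(a) Each $T_j(a,\cdot)$ takes values in $\{w_a>0\}$, and*
$$e^{-\eta}w_a\,dx\le\sum_jm_j(a)\,T_j(a,\cdot)_\#ds\le e^\eta w_a\,dx.$$

*(b) If $h\in C^1(I^d)$, $g\ge0$ is continuous, and $|dh(s)\sigma|\le g(s)|\partial_s\Phi_j(a,s)\sigma|$ for all $s\in I^d$ and $\sigma\in\mathbb R^d$, then*
$$\inf_{c\in\mathbb R}\int_{I^d}(h-c)^2ds\le K\int_{I^d}g^2ds.$$

*(c) For $s\in J^d$ and $v$ tangent to $B$ at $a$, we have $|\partial_a\Phi_j(a,s)v|\le K|d\Psi(a)v|$.*

*Proof.* We use induction on $d$. For $d=0$, take cells on which $w$ and $\Phi$ are $C^1$ and $w$ is either zero or positive. Put $\Psi=\Phi$, and use one chart of mass $w$ where $w>0$. For $d\ge1$, write $x=(x',y)$ and $\xi=(a,x')$.

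*Step 1: Straightening the last coordinate.* Apply Lemma 1 with $\eta/2$. Decompose $\{w>0\}$ into cells, each contained in one of the resulting sets, on which $\Phi$ and the corresponding $G$ are $C^2$. Refine so that on every band each function $\partial_y(\partial_y\Phi^i/\partial_yG)$ has constant sign, where the $\Phi^i$ are the coordinates of $\Phi$. Graph cells are null for every $a$, and we discard them.

Consider a band over $D$. Let $G_\pm(\xi)$ be the limits of $G$ at its two ends, and put $W=G_+-G_->0$. For each $a$, Fubini's theorem shows that $W\mathbf 1_D$ is integrable in $x'$. We may thus discard $\{W=\infty\}$ and subdivide $D$ so that $G_\pm$ are $C^1$. Define
$$G(\xi,Y(\xi,s))=G_-(\xi)+sW(\xi),\qquad \Xi(\xi,s)=\Phi(\xi,Y(\xi,s)).$$
The maps $Y$ and $\Xi$ are tame and $C^1$ on $D\times I$, and $Y(\xi,\cdot)$ pushes $W(\xi)\,ds$ to $\partial_yG\,dy$.

The derivative $\partial_s\Xi^i=W\,\partial_y\Phi^i/\partial_yG$ is monotone in $s$. Each $\Xi^i(\xi,\cdot)$ is therefore convex or concave. Since it is also uniformly bounded,
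$$|\partial_s\Xi(\xi,s)|\le C/\min(s,1-s).\tag{2}$$

*Step 2: Controlling the motion of a fiber.* Let $k=\dim D$. For fixed $\xi$, the covectors $\partial_\xi\Xi^i(\xi,s)$ with $i\le n$ and $s\in J$ form a compact set. Among them choose a basis of their span with maximal Gram determinant. By Cramer's rule, all the others have coefficients in $[-1,1]$ in this basis. Hence there are $s_1,\dots,s_k\in J$ such that, for every tangent vector $v$,
$$\sup_{s\in J}|\partial_\xi\Xi(\xi,s)v|\le\sqrt n\sum_l|\partial_\xi\Xi(\xi,s_l)v|.$$
By (T3) we can choose the $s_l(\xi)$ tame. Define the bounded tame map
$$\Theta(\xi)=\bigl(s_l(\xi),\ \Xi(\xi,s_l(\xi))\bigr)_{l\le k}.$$
Let $\xi(\tau)$ be a $C^1$ curve in $D$ along which $\Theta$ is $C^1$. The chain rule gives
$$\partial_\xi\Xi(\xi,s_l)\dot\xi=\tfrac d{d\tau}\Xi(\xi,s_l(\xi))-\partial_s\Xi(\xi,s_l)\,\tfrac d{d\tau}s_l(\xi).$$
By (2), $\partial_s\Xi$ is bounded on $D\times J$. Consequently
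$$\sup_{s\in J}\Bigl|\tfrac d{d\tau}\Xi(\xi(\tau),s)\Bigr|\le C\Bigl|\tfrac d{d\tau}\Theta(\xi(\tau))\Bigr|.\tag{3}$$

*Step 3: Induction.* Apply the lemma in dimension $d-1$ to $W$ and $\Theta$, both extended by zero outside $D$, with accuracy $\eta/2$. For each resulting chart $T'$, the point $\xi(a,s')=(a,T'(a,s'))$ lies in $D$. Set
$$T(a,s',s)=\bigl(T'(a,s'),\ Y(\xi(a,s'),s)\bigr),$$
and keep the same mass. Do this for every band, take a common refinement of the partitions of $\mathbb R^m$, and concatenate the maps $\Psi$.

Property (a) follows from Fubini's theorem. Property (c) follows from (3) and the inductive property (c) for $\Theta$.

For (b), Hardy's inequality on each half of $I$ gives
$$\int_I(\varphi-\varphi(1/2))^2ds\le4\int_I\min(s,1-s)^2\varphi'(s)^2ds.$$
Let $\bar h(s')$ be the average of $h(s',\cdot)$ over $J$. Since $|J|\ge1/2$, this inequality and (2) imply $\int(h-\bar h)^2\le C\int g^2$.

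By (3), $\bar h$ satisfies the hypothesis of (b) for $\Theta(\xi(a,\cdot))$, with $g$ replaced by $C\int_Jg(s',s)\,ds$. The induction hypothesis gives $\inf_c\int(\bar h-c)^2\le C\int g^2$. The two bounds prove (b). ∎

The next two lemmas use the following setting.

**(A)** The measure $\nu=w\,dx$ has a tame density, and $H:\mathbb R^d\to[0,\infty)$ is tame. For some $\alpha\in\{1/2,1\}$ and $\rho>0$,
$$|x|\le\rho H(x)^\alpha\ \text{ for all }x,\qquad \nu(H<t)\le Ct^C\ \text{ for }t\ge1.$$
We write $\|g\|_t^2=\int_{\{H<t\}}|g|^2d\nu$.

**Lemma 3 (Descent Between Sublevel Sets).** *Assume (A), and let $\varepsilon\in(0,1)$ and $L\ge1$. There is $t_0$ such that, for almost every $t\ge t_0$ and every test function $f$,*
$$\|f\|_t\le2\|f\|_{t-L}+t^{\alpha-1}\Bigl[(\alpha\rho+\varepsilon)\int_{t-L}^t\|\nabla f\|_u\,du+\varepsilon\|\nabla f\|_t\Bigr].\tag{4}$$

*Proof.* We choose small constants $\eta,\ell,\delta$ in this order, and then take $t_0$ large.

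*Step 1: A family of cubes.* For $0<\ell<1$, $t>1$ and $z\in\mathbb R^d$, let
$$Q(t,z)=t^\alpha\bigl(z+(\ell/t)[-\tfrac12,\tfrac12]^d\bigr).$$
Apply Lemma 2 with parameter $(\ell,t,z)$ to
$$w\,\mathbf 1_{Q(t,z)\cap\{H<t\}}\qquad\text{and}\qquad\Phi=\frac{x-t^\alpha z}{\ell t^{\alpha-1}}\,\mathbf 1_{Q(t,z)}.$$
Both are taken to be zero for other parameter values. Because $\ell$ is a parameter, $K$ does not depend on it.

Now fix $\ell$, and partition the $(t,z)$-space into cells, each contained in a cell of Lemma 2. For almost every $t$, the point $(t,z)$ lies in an open cell for almost every $z$. Let $B$ be an open cell carrying at least one chart. By (a) and (A), on $B$ we have
$$|z|\le\rho+\sqrt d/t,\qquad m_j(t,z)\le Ct^C.\tag{5}$$
Since $B$ is tamely diffeomorphic to an open cube, it carries a tame $C^1$ function $\chi:B\to(0,1]$ for which the sets $\{\chi\ge c\}$, $c>0$, are compact.

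*Step 2: A vector field on $B$.* We claim that at every point of $B$ with $t$ large enough, some $v\in\mathbb R^d$ makes $X=\partial_t+v\cdot\nabla_z$ satisfy
$$t|v|<\delta,\qquad|X\Psi|<\delta,\qquad X\log\chi<\delta,\qquad X\log m_j<\delta\ \text{ for all }j.\tag{6}$$
The points where no such $v$ exists form a tame set. If $t$ were unbounded on this set, it would contain a tame curve $(t,z(t))$ defined for all large $t$, by (T3) and (T4). Along this curve $z$ and $\Psi$ are bounded, while $\log\chi$ and $\log m_j$ are at most $C\log t$. By (T5), $v=z'(t)$ then satisfies (6) for large $t$. This contradiction proves the claim.

The conditions (6) are open in $(t,z,v)$ and convex in $v$. A partition of unity therefore gives a smooth field $v(t,z)$ satisfying them on $B\cap\{t>t_1\}$, for some $t_1$ common to the finitely many cells.

*Step 3: Transporting the charts.* Fix $(t,z)\in B$ with $t>t_1+L$. Solve $\zeta'(u)=v(u,\zeta(u))$ backward from $\zeta(t)=z$. For $u\ge t-L$, the solution satisfies $\chi\ge e^{-\delta L}\chi(t,z)$. It thus stays in a compact subset of $B$ and exists on all of $[t-L,t]$. On this interval,
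$$|\zeta(u)-z|\le\frac{\delta L}{t-L},\qquad m_j(t,z)\le e^{\delta L}m_j(u,\zeta(u)).\tag{7}$$
Put
$$x_j(u,s)=T_j(u,\zeta(u),s)=u^\alpha\zeta(u)+\ell u^{\alpha-1}\Phi_j(u,\zeta(u),s).$$
For $s\in J^d$, property (c), (5) and (6) give
$$|\partial_ux_j|\le u^{\alpha-1}\Bigl(\alpha\rho+(1+K)\delta+\frac{2\sqrt d}u\Bigr)\le(\alpha\rho+\eta)\,t^{\alpha-1},\tag{8}$$
provided $\delta$ is small and $t$ is large.

*Step 4: Averaging over the cubes.* Keep $t$ fixed. For functions $\varphi_j(z,s)$ indexed by the charts at $(t,z)$, define the $L^2$ norm
$$N(\varphi)^2=(t/\ell)^d\int\sum_jm_j(t,z)\int_{I^d}\varphi_j(z,s)^2\,ds\,dz.$$
By (7), the values of $z$ for which a given point belongs to $Q(u,\zeta(u))$ lie in a cube of side $\ell/u+2\delta L/(t-L)$. For $u=t$ they form exactly a cube of side $\ell/t$. Property (a), (7) and Fubini's theorem therefore give, for small $\delta$, large $t$ and every bounded continuous $g$,
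$$N(g\circ x(u))\le e^\eta\|g\|_u,\qquad\|g\|_t\le e^\eta N(g\circ x(t)).\tag{9}$$

Let $\bar f_j(u)$ be the average of $f(x_j(u,\cdot))$ over $J^d$, and put $\kappa=|J|^{-d/2}$. The average of a function over $J^d$ is at most $\kappa$ times its $L^2(I^d)$ norm in absolute value. Apply (b) to $h=f\circ T_j$ and $g=\ell t^{\alpha-1}|\nabla f|\circ T_j$. With (9), this gives
$$N\bigl(f\circ x(t)-\bar f(t)\bigr)\le(1+\kappa)\sqrt K\,e^\eta\,\ell\,t^{\alpha-1}\|\nabla f\|_t.$$
Next, integrate the derivative of $\bar f_j(u)$ over $[t-L,t]$. By (8), (9) and Minkowski's inequality,
$$N(\bar f(t))\le\kappa e^\eta\Bigl[\|f\|_{t-L}+(\alpha\rho+\eta)t^{\alpha-1}\int_{t-L}^t\|\nabla f\|_u\,du\Bigr].$$
Choose $\eta$ so that $\kappa e^{2\eta}\le2$ and $\kappa e^{2\eta}(\alpha\rho+\eta)\le\alpha\rho+\varepsilon$. Then choose $\ell$ so that $(1+\kappa)\sqrt Ke^{2\eta}\ell\le\varepsilon$. Adding the two estimates and using the second inequality in (9) proves (4). ∎

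**Lemma 4 (Weighted Inequality at Infinity).** *Assume (A). For every $\varepsilon>0$ there is $C$ such that, for all $\beta\ge1$ and all test functions $f$,*
$$\int H^{2-2\alpha}f^2e^{-\beta H}d\nu\le\Bigl(\frac{4\alpha^2\rho^2}{\beta^2}+\varepsilon\Bigr)\int|\nabla f|^2e^{-\beta H}d\nu+C\int_{\{H<C\}}f^2e^{-\beta H}d\nu,$$
*where $H^0=1$.*

*Proof.* For $t>0$, put
$$p(t)=\sqrt\beta\,t^{1-\alpha}e^{-\beta t/2}\|f\|_t,\qquad q(t)=\sqrt\beta\,e^{-\beta t/2}\|\nabla f\|_t.$$
Both belong to $L^2(0,\infty)$ by (A). Fubini's theorem gives
$$\|p\|_{L^2}^2\ge\int H^{2-2\alpha}f^2e^{-\beta H}d\nu,\qquad\|q\|_{L^2}^2=\int|\nabla f|^2e^{-\beta H}d\nu.$$
Apply Lemma 3 with a small $\varepsilon'$ and with $L$ such that $4e^{-L/2}\le\varepsilon'$. We may assume $t_0\ge2L$. For almost every $t\ge t_0$,
$$p(t)\le\varepsilon'p(t-L)+(\alpha\rho+\varepsilon')\int_0^Le^{-\beta\tau/2}q(t-\tau)\,d\tau+\varepsilon'q(t).$$
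Young's convolution inequality yields
$$(1-\varepsilon')\|p\|_{L^2}\le\Bigl(\frac{2(\alpha\rho+\varepsilon')}\beta+\varepsilon'\Bigr)\|q\|_{L^2}+\|p\|_{L^2(0,t_0)}.$$
The square of the last term is at most $t_0^{2-2\alpha}\int_{\{H<t_0\}}f^2e^{-\beta H}d\nu$. Square the inequality using $(x+y)^2\le(1+\varepsilon')x^2+(1+1/\varepsilon')y^2$, and take $\varepsilon'$ small. None of these choices depends on $\beta$. ∎

For an admissible $V\ge0$, define
$$r(x)=\sup\{r\in[0,1]:|V(y)-V(x)|\le1\text{ whenever }|y-x|_\infty\le r\}.$$
This function is tame, and it is positive almost everywhere by (T2). Put $U=V+d\log(1/r)$ where $r>0$, and $U=V$ elsewhere.

**Lemma 5 (Entropy Is Controlled by a Tame Weight).** *Let $\mu=Z^{-1}e^{-V}dx$ be a probability measure with $V\ge0$ admissible. For every $\varepsilon>0$,*
$$\operatorname{Ent}(f^2)\le\varepsilon\,\mathcal E(f)+\int(U+\log Z+C_{\varepsilon,d})f^2d\mu.\tag{10}$$
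*If $\int e^{c|x|^2}d\mu<\infty$ for some $c>0$, then $\int e^{c'U}d\mu<\infty$ for some $c'>0$.*

*Proof.* Fix a dyadic length $\ell_0\le1$. Consider the maximal half-open dyadic cubes $Q$ of side at most $\ell_0$ on which $V$ oscillates by at most $2$. They partition $\mathbb R^d$ up to a null set. The cube containing $x$ has side at least $\ell_0r(x)/2$. Thus, for almost every $x\in Q$,
$$\log\frac1{\mu(Q)}\le U(x)+\log Z+2+d\log\frac2{\ell_0}.$$
Normalize $\int f^2d\mu=1$, and put $p_Q=\int_Qf^2d\mu\le1$. Then
$$\operatorname{Ent}(f^2)=\sum_Q\mu(Q)\operatorname{Ent}_{\mu(\cdot|Q)}(f^2)+\sum_Qp_Q\log\frac{p_Q}{\mu(Q)}.$$
The first sum is at most $C\ell_0^2\mathcal E(f)$, and the second is at most $\sum_Qp_Q\log(1/\mu(Q))$. Taking $\ell_0$ small proves (10).

For the last assertion, by Hölder's inequality it suffices to treat $V$ and $\log(1/r)$ separately. Cauchy–Schwarz gives
$$\Bigl(\int e^{-V/2}dx\Bigr)^2\le\int e^{-V+c|x|^2}dx\int e^{-c|x|^2}dx<\infty,$$
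so $e^{V/2}$ is $\mu$-integrable.

Now let $S_k=\{k\le V<k+1\}$, $R\ge1$ and $0<\delta<1$. Put $E=[-R-1,R+1]^d\setminus S_k$. Every $x\in S_k\cap[-R,R]^d$ with $r(x)<\delta$ belongs to $(E+[-\delta,\delta]^d)\setminus E$.

Thicken $E$ one coordinate at a time. The intermediate sets form tame families with parameters $(k,R,\delta)$. By (T4), they meet each coordinate line in boundedly many intervals. Each thickening therefore adds volume at most $C\delta R^{d-1}$, with $C$ independent of the parameters. It follows that
$$\mu(r<\delta)\le\mu(|x|>R)+C\delta R^{d-1}\sum_{k\ge0}e^{-k}.$$
With $R=\delta^{-1/(2d)}$, this is at most $C\sqrt\delta$. Hence $r^{-1/4}$ is $\mu$-integrable. ∎

**Theorem 1 (Tails Decide Isoperimetry).** *Let $\mu\propto e^{-V}dx$ be a probability measure on $\mathbb R^d$ with $V$ admissible.*

*(i) $\mu$ satisfies a PI if and only if $\int e^{c|x|}d\mu<\infty$ for some $c>0$.*

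*(ii) $\mu$ satisfies an LSI if and only if $\int e^{c|x|^2}d\mu<\infty$ for some $c>0$.*

*Proof.* Necessity was recalled in Sec. II-A. For sufficiency, add a constant so that $V\ge0$.

(i) Take $H=c|x|$ and $\nu=e^H\mu$. This measure is finite and has a tame density, so (A) holds with $\alpha=1$. Lemma 4 with $\beta=1$ gives a ball $O$ such that
$$\int f^2d\mu\le C\mathcal E(f)+C\int_Of^2d\mu.$$
On $O$, the density of $\mu$ is bounded above and away from zero. After subtracting from $f$ its Lebesgue mean on $O$, the Poincaré inequality on a ball bounds the last term by $C\mathcal E(f)$. This proves the PI.

(ii) By Lemma 5 and Cauchy–Schwarz, there is $c_1>0$ such that $H=c_1(|x|^2+U)$ satisfies $\int e^Hd\mu<\infty$. Thus (A) holds for $\nu=e^H\mu$ and $\alpha=1/2$. Lemma 4 with $\beta=1$ gives
$$\int Uf^2d\mu\le C\mathcal E(f)+C\int f^2d\mu.$$
By (10), a bound of the same form holds for $\operatorname{Ent}(f^2)$. Part (i) and Rothaus' inequality now give the LSI. ∎

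**Corollary 1 (Posteriors Inherit Isoperimetry).** *Let $\pi\propto e^{-\mathcal R}$ be a prior and $\mu\propto e^{-\mathcal L}\pi$, with $\mathcal R$ and $\mathcal L$ admissible. If $\pi$ satisfies a PI, then so does $\mu$. If $\pi$ satisfies an LSI, then so does $\mu$.*

*Proof.* Since $\mathcal L$ is bounded below, $\mu\le C\pi$. So $\mu$ inherits the relevant moment, and Theorem 1 applies to $V=\mathcal L+\mathcal R$. ∎

In particular, every admissible network loss gives an LSI under any nondegenerate Gaussian prior, and a PI under any Laplace or group-lasso prior. The prior may be arbitrarily diffuse.

### A. Necessity of Tameness

Smoothness cannot replace tameness. On $\mathbb R$, let $V(\theta)=\theta^2/2+\theta^2\sin^2\theta$. This is a Gaussian prior with a nonnegative analytic loss.

Let $f_k$ be the translate to $k\pi$ of a fixed smooth bump that equals $1$ on $[-1,1]$ and is supported in $(-\pi/2,\pi/2)$. The interval $|\theta-k\pi|\le1/k$ shows that $\operatorname{Var}(f_k)\ge ck^{-1}e^{-(k\pi)^2/2}$ for large $k$. Since $\sin^21>1/2$, we also have $\mathcal E(f_k)\le Ce^{-(k\pi-2)^2}$. The ratio diverges, so even the PI fails.

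## IV. Geometric Interpretation of the Tame Landscape

The landscape (1) has valleys that run to infinity and become very thin. Pointwise criteria fail there because they see the steep walls. Lemma 3 instead follows the mass inside each valley. In (6), the masses $m_j$ of the charts take the place of the pointwise density, and the field $X$ takes the place of a drift.

This field exists because a tame quantity cannot keep oscillating. The volume of a valley grows at most polynomially, so by (T5) its logarithmic growth rate is eventually below any $\delta>0$. Moving down by $L$ energy levels therefore loses almost no volume, while it multiplies the Gibbs weight by $e^{\beta L}$. Bottlenecks may occur in a bounded region, but they cannot recur out to infinity as they do in Sec. III-A.

## V. Sampling and Optimization Consequences

In this section $\mathcal L\ge0$ is admissible, $\lambda>0$, and
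$$\mathcal F=\mathcal L+\tfrac\lambda2|\theta|^2,\qquad\mu_\beta=Z_\beta^{-1}e^{-\beta\mathcal F}d\theta.$$
Theorems 2 and 3 also assume
$$|\mathcal L(\theta)-\mathcal L(\theta')|\le C(1+|\theta|)^C|\theta-\theta'|\quad\text{for }|\theta-\theta'|_\infty\le1.\tag{G}$$
This property is preserved by composition. It holds for sums, products, Lipschitz activations, softmax, normalization with a positive stabilizing constant, and the squared and softmax cross-entropy losses. For $V=\beta\mathcal F$, it implies
$$U\le\beta\mathcal F+C\log(2+|\theta|)+d\log(1+\beta).\tag{11}$$

### A. Entropy Decay of Langevin Dynamics

Let $p_t$ be the law of $d\theta_t=-\nabla\mathcal F\,dt+\sqrt{2/\beta}\,dB_t$. For nonsmooth $\mathcal F$, this means the diffusion associated with the closure of $\beta^{-1}\mathcal E$. Its entropy dissipation is $(4/\beta)\,\mathcal E(\sqrt{dp_t/d\mu_\beta})$ [3, Sec. 5.2]. By Corollary 1, $C_{\rm LS}(\mu_\beta)$ is finite for all $\beta,\lambda>0$, and
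$$\mathrm{KL}(p_t\|\mu_\beta)\le e^{-2t/(\beta C_{\rm LS})}\,\mathrm{KL}(p_0\|\mu_\beta).$$
Far from equilibrium, the guaranteed rate depends on the weight decay alone.

**Theorem 2 (Entropy Control at the Scale of the Prior).** *Assume (G). For every $\beta>0$ and $0<\gamma<2\lambda$, there is $b<\infty$ such that*
$$\operatorname{Ent}(f^2)\le\frac4{\beta\gamma}\mathcal E(f)+b\int f^2d\mu_\beta.\tag{12}$$
*Consequently, for every initial law,*
$$\mathrm{KL}(p_t\|\mu_\beta)\le e^{-\gamma t}\,\mathrm{KL}(p_0\|\mu_\beta)+b.$$
*For $\mathcal L=0$, (12) fails for every $\gamma>2\lambda$ and every $b$.*

*Proof.* Apply Lemma 4 at inverse temperature $1$, with Lebesgue measure, $H=\beta\mathcal F$, $\alpha=1/2$ and $\rho^2=2/(\beta\lambda)$. It gives
$$\int\beta\mathcal Ff^2d\mu_\beta\le\Bigl(\frac2{\beta\lambda}+\varepsilon\Bigr)\mathcal E(f)+C\int f^2d\mu_\beta.$$
By (11), $U\le(1+\varepsilon)\beta\mathcal F+C$. Substituting into (10) and taking $\varepsilon$ small proves (12). The dissipation identity then gives $\frac d{dt}\mathrm{KL}\le-\gamma(\mathrm{KL}-b)$, and the decay bound follows.

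For $\mathcal L=0$, truncation allows $f=e^{k\theta_1/2}$ in (12). The inequality becomes $k^2/(2\beta\lambda)\le k^2/(\beta\gamma)+b$. Letting $k\to\infty$ forces $\gamma\le2\lambda$. ∎

### B. The Constants at Low Temperature

Apply Lemma 4 with Lebesgue measure and $H=\mathcal F$. It gives a closed ball $S$ and a constant $C$, both independent of $\beta\ge1$, such that
$$\int(1+\mathcal F)f^2d\mu_\beta\le C\mathcal E(f)+C\int_Sf^2d\mu_\beta.\tag{13}$$
This lets us carry the Holley–Kusuoka–Stroock law for compact spaces [20], with its path argument, over to the whole parameter space.

Under (G), fix a global minimizer $\theta^*$. Let $P(\theta)$ be the infimum, over paths from $\theta$ to $\theta^*$, of the maximum of $\mathcal F$ on the path. The critical depth is $\Gamma=\sup_\theta(P(\theta)-\mathcal F(\theta))$.

**Theorem 3 (Arrhenius Law).** *Under (G), $\Gamma$ is finite and*
$$\lim_{\beta\to\infty}\frac{\log C_{\rm P}(\mu_\beta)}\beta=\lim_{\beta\to\infty}\frac{\log C_{\rm LS}(\mu_\beta)}\beta=\Gamma.$$

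*Proof.* *Upper bound.* Put $\Gamma_S=\sup_S(P-\mathcal F)$, which is finite and at most $\Gamma$. Fix $\delta>0$.

Each $\theta\in S$ lies in a ball $O$ on which $\mathcal F>\mathcal F(\theta)-\delta$. If $O$ is small, there is a connected finite union of open balls $\Omega\supset O\cup\{\theta^*\}$ on which $\mathcal F<P(\theta)+\delta$. Cover $S$ by finitely many such $O$. Choose a ball $O^*$ contained in all the corresponding sets $\Omega$.

If $f$ has Lebesgue mean zero on $O^*$, the Lebesgue Poincaré inequality on $\Omega$ gives
$$\int_Of^2d\mu_\beta\le C_\delta e^{\beta(\Gamma_S+2\delta)}\mathcal E(f).$$
By (13), $C_{\rm P}\le C_\delta e^{\beta(\Gamma_S+2\delta)}$. Moreover, (10), (11), (13) and $Z_\beta\le Z_1$ give $\operatorname{Ent}(f^2)\le C\beta(\mathcal E(f)+\int f^2d\mu_\beta)$ for $\beta\ge1$. Rothaus' inequality yields $C_{\rm LS}\le C\beta(1+C_{\rm P})$.

*Lower bound.* Suppose that $P(\theta)-\mathcal F(\theta)>2\delta$. The component $\Omega$ of $\{\mathcal F<P(\theta)\}$ containing $\theta$ does not contain $\theta^*$. Choose a smooth $f$ compactly supported in $\Omega$ and equal to $1$ near the compact set $\Omega\cap\{\mathcal F\le P(\theta)-\delta\}$. Then $f=1$ near $\theta$ and $f=0$ near $\theta^*$, so
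$$Z_\beta\operatorname{Var}(f)\ge c_\delta e^{-\beta(\mathcal F(\theta)+\delta)},\qquad Z_\beta\,\mathcal E(f)\le C_\delta e^{-\beta(P(\theta)-\delta)}.$$
This proves $\liminf\beta^{-1}\log C_{\rm P}\ge\Gamma$ when $\Gamma>0$.

In every case, the density of $\mu_\beta$ is at most $e^{o(\beta)}$, by continuity of $\mathcal F$ at $\theta^*$. Some coordinate therefore has variance at least $e^{-o(\beta)}$, which covers $\Gamma=0$. Since $C_{\rm P}\le C_{\rm LS}$, the two bounds give $\Gamma=\Gamma_S$ and both limits. ∎

### C. The Number of Slow Modes

The spectral gap may be exponentially small, but only a bounded number of eigenvalues can be small. Such a higher-order gap is the main hypothesis in the analysis of data-based initialization [21].

**Theorem 4 (Boundedly Many Slow Modes).** *There is $C$ such that, for all $\beta\ge1$ and $\Lambda\ge0$, the operator associated with $\mathcal E$ on $L^2(\mu_\beta)$ has discrete spectrum and at most $C(1+\Lambda)^d$ eigenvalues in $[0,\Lambda]$.*

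*Proof.* Apply Lemma 2 to $e^{-\beta\mathcal F}\mathbf 1_Q$ and $\Phi=\ell^{-1}(\theta-z)\mathbf 1_Q$. The parameters are $\beta$ and the center $z$ and side $\ell$ of a cube $Q$. The number of charts is bounded uniformly in these parameters. If all the averages $\int f\circ T_j\,ds$ vanish, then (a) and (b) give
$$\int_Qf^2d\mu_\beta\le C\ell^2\int_Q|\nabla f|^2d\mu_\beta.$$

Let $\mathcal X$ be a vector space of test functions on which $\mathcal E(f)\le(1+\Lambda)\int f^2d\mu_\beta$. By (13), there is a cube of side $O(\sqrt{1+\Lambda})$ outside which every $f\in\mathcal X$ has at most a quarter of its squared norm. Tile it by $O((1+\Lambda)^d)$ cubes with $C\ell^2(1+\Lambda)\le1/4$.

If $f\in\mathcal X$ has zero average in every chart of every tile, then $\int f^2d\mu_\beta\le\frac12\int f^2d\mu_\beta$, so $f=0$. Hence $\dim\mathcal X\le C(1+\Lambda)^d$. The min–max principle completes the proof. ∎

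## VI. Discussion

### A. Limitations

Theorem 1 decides whether the constants are finite, and Theorem 3 gives their exponential order. The prefactors, the additive term $b$ and the constant in Theorem 4 depend on the architecture and the dataset, and we do not estimate them. In particular, we do not extend the width-dependent rates of [8] or claim polynomial-time sampling.

The dynamical statements concern continuous time. Periodic activations with unbounded trainable arguments are not tame, and population losses defined by integrals need not be.

### B. Open Challenges

One problem is to bound $K$ and $t_0$ in terms of network size for piecewise polynomial losses. Another is to extend Theorem 1 to population losses. It would also be useful to know whether (G) can be removed from Theorem 2.

## VII. Conclusions

For admissible potentials, exponential tails are equivalent to a Poincaré inequality, and sub-Gaussian tails are equivalent to a log-Sobolev inequality. Conditioning on a finite dataset through such a network loss therefore preserves either inequality of a tame prior, at any depth and width. Under weight decay, the prior guarantees a rate of entropy decay far from equilibrium, and the critical depth determines the exponential order of the relaxation time.

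## References

[1] M. Raginsky, A. Rakhlin, and M. Telgarsky, "Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis," *COLT*, 2017.

[2] S. Vempala and A. Wibisono, "Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices," *NeurIPS*, 2019.

[3] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[4] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, 2009.

[5] P. Gopalani and A. Mukherjee, "Global convergence of SGD on two layer neural nets," arXiv:2210.11452.

[6] D. Kumar, S. Jha, and A. Mukherjee, "Langevin Monte-Carlo provably learns depth two neural nets at any size and data," arXiv:2503.10428.

[7] Z. Sun, D. Kumar, A. F. Frangi, A. Mukherjee, and M. Sun, "Convergent stochastic training of multi-headed attention and understanding LoRA," arXiv:2605.07959.

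[8] N. Tiwary, M. Jhajharia, and A. Banerjee, "Width improves posterior sampling in Bayesian neural networks," arXiv:2611.38578.

[9] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.

[10] F.-Y. Wang, "Logarithmic Sobolev inequalities on noncompact Riemannian manifolds," *Probab. Theory Related Fields*, vol. 109, 1997.

[11] E. Milman, "Isoperimetric and concentration inequalities: equivalence under curvature lower bound," *Duke Math. J.*, vol. 154, 2010.

[12] B. Helffer and F. Nier, *Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians*, Springer, 2005.

[13] A. Valette and G. Valette, "Uniform Poincaré inequality in o-minimal structures," arXiv:2111.05019.

[14] A. Macintyre and E. D. Sontag, "Finiteness results for sigmoidal 'neural' networks," *STOC*, 1993.

[15] L. van den Dries and P. Speissegger, "The field of reals with multisummable series and the exponential function," *Proc. London Math. Soc.*, vol. 81, 2000.

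[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[17] P. Cattiaux, A. Guillin, F.-Y. Wang, and L. Wu, "Lyapunov conditions for super Poincaré inequalities," *J. Funct. Anal.*, vol. 256, 2009.

[18] M. Rosenlicht, "The rank of a Hardy field," *Trans. Amer. Math. Soc.*, vol. 280, 1983.

[19] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, vol. 145–146, 1987.

[20] R. Holley, S. Kusuoka, and D. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.*, vol. 83, 1989.

[21] F. Koehler, H. Lee, and T.-D. Vuong, "Efficiently learning and sampling multimodal distributions with data-based initialization," arXiv:2411.09117.

[22] L. van den Dries, "T-convexity and tame extensions II," *J. Symbolic Logic*, vol. 62, 1997.

## Appendix A. Auxiliary Proof: Approximate Primitives

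In an ordered field containing $\mathbb R$, call an element *bounded* if its absolute value is below some real number. Write $g\asymp h$ if $g/h$ and $h/g$ are bounded, and $g\sim h$ if $g/h-1$ is infinitesimal. We use two published results.

**(F1)** [15, Theorems A and B] The structure $\mathbb R_{\mathcal G}$ is o-minimal and polynomially bounded. Every tame function is given, on finitely many pieces, by compositions of $\exp$, $\log$ and $\mathbb R_{\mathcal G}$-definable functions.

**(F2)** (Valuation inequality [22, §5].) Let $M\preccurlyeq\mathbb K$ be elementary extensions of $\mathbb R_{\mathcal G}$, with $\mathbb K$ generated over $M$ by $r$ elements under definable functions. For any nonzero $g_0,\dots,g_r\in\mathbb K$, there are exponents $\lambda_i$, not all zero, and a nonzero $c\in M$ with $\prod|g_i|^{\lambda_i}\asymp c$. The $\lambda_i$ are real numbers whose power functions are definable in $\mathbb R_{\mathcal G}$.

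*Proof of Lemma 1.* Suppose that no finite family of functions $G$ suffices. By the compactness theorem, some elementary extension of $(\mathbb R_{\mathcal G},\exp)$ contains a point $(a,b)$ with $w(a,b)>0$ at which every tame $G$ fails the required inequalities. We will contradict this by finding a tame $G$ with $\partial_yG(a,b)\sim w(a,b)$.

Let $M$ be the set of values of tame functions at $a$. It is an elementary substructure, by (T3). If $b\in M$, then $w(a,b)=c(a)$ for a tame function $c$, and $G=c(a)y$ works. So assume $b\notin M$.

By o-minimality, any $M$-definable property of $b$ holds on an interval that contains $b$ and a point of $M$. Hence $G(a,b)\mapsto\partial_yG(a,b)$ is a well-defined derivation $g\mapsto g'$ on the values of tame functions at $(a,b)$. Its kernel is $M$. We write $g^\dagger=g'/g$ and abbreviate $w(a,b)$ to $w$.

*Step 1: A finitely generated differential field.* By (F1), $w$ lies in the $\mathbb R_{\mathcal G}$-definable closure $\mathbb K$ of $M\cup\{b,e_1,\dots,e_q\}$. Here each $e_i$ is $\exp g_i$ or $\log g_i$, with $g_i$ in the closure of $M$ and the earlier generators.

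After redundant generators are removed, they are independent over $M$. Every $\mathbb R_{\mathcal G}$-definable function with parameters in $M$ is then $C^1$ near the tuple of generators. Since $e_i'$ equals $g_i'e_i$ or $g_i'/g_i$, the chain rule and induction on $i$ show that $\mathbb K$ is closed under the derivation.

Call a nonzero $g\in\mathbb K$ *new* if $g\asymp c$ holds for no nonzero $c\in M$. A nonzero element that is not new satisfies $g\sim c$ for some $c\in M$, because $\mathbb R\subset M$.

*Step 2: Bounded elements vary slowly.* We claim that
$$g\text{ new and }h\in\mathbb K\text{ bounded}\quad\Longrightarrow\quad h'/g^\dagger\text{ is infinitesimal}.\tag{14}$$
Otherwise, $|h|\le C$ and $|g^\dagger|\le C|h'|$ for some real $C$. Regard $g$ and $h$ as functions of $y$. These inequalities hold on an interval containing $b$ and some $y_0\in M$, on which both functions are $C^1$, $g$ does not vanish, and $h$ is monotone. The mean value theorem gives
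$$\bigl|\log|g(b)|-\log|g(y_0)|\bigr|\le C|h(b)-h(y_0)|\le2C^2.$$
Thus $g\asymp g(y_0)\in M$, a contradiction.

*Step 3: There is a slowest new element.* The elements $g^\dagger$, for $g$ new, fall into finitely many $\asymp$-classes. If not, apply (F2) to sufficiently many new elements $g_i$ whose $g_i^\dagger$ lie in distinct classes. We obtain $\prod|g_i|^{\lambda_i}=ch$ with $c\in M$ and $h\asymp1$. Then $h^\dagger=\sum\lambda_ig_i^\dagger\asymp g_i^\dagger$ for the dominant index with $\lambda_i\ne0$. This contradicts (14).

*Step 4: Integration.* If $w$ is not new, then $w\sim c\in M$, and $G=cb$ works. Otherwise, choose a new $u$ for which $|u^\dagger|$ lies in the smallest class, and put $h=w/u^\dagger$.

If $h$ is not new, then $h\sim c\in M$, and $G=c\log|u|$ satisfies $G'\sim w$.

If $h$ is new, then $k=u^\dagger/h^\dagger$ is bounded, by the choice of $u$. For $G=hk$, (14) gives
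$$G'=hu^\dagger+hk'=w\,(1+k'/u^\dagger)\sim w.$$
In each case $G$ is the value at $(a,b)$ of a tame function, which gives the required contradiction. ∎
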